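\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Ph}{\widehat{\mathbb{P}}_N}
\newcommand{\data}{\widehat{\xi}}
\newcommand{\eps}{\epsilon}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\Jr}{\mathsf{J}^{\mathtt{RCP}}}
\newcommand{\Jdr}{\mathsf{J}^{\mathtt{DRRCP}}_N}
\newcommand{\Jc}{\mathsf{J}^{\mathtt{CCP}}}
\newcommand{\Jdc}{\mathsf{J}^{\mathtt{DRCCP}}_N}

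\title{Optimal Convergence Exponents over Continuous Ground Metrics for Risk- and Chance-Constrained Optimization with Wasserstein Balls that Cover the True Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the choice of ground metric can accelerate the convergence of distributionally robust risk- and chance-constrained programs. The uncertainty lies in $[0,1]^m$ with $m\ge3$, the metric is continuous and independent of the $N$ samples, and the $1$-Wasserstein ball must contain the true distribution with summable failure probabilities. For risk constraints, no metric improves the worst-case Euclidean rate $N^{-1/m}$ of the optimal value. For chance constraints, the Euclidean rate $N^{-1/(2m)}$ is suboptimal. The best rate is $N^{-1/(m+2)}$ if the metric may change with $N$. For a single metric it is $(\log N/N)^{1/(m+2)}$, up to a factor $(\log\log N)^{1/(m+2)}$. These two upper bounds hold at almost every risk level, for bounded densities and constraint sets with regular boundaries. The lower bounds hold along subsequences, already for the uniform distribution and a constraint on one coordinate.
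\end{abstract}

\section{Introduction}

A \emph{chance-constrained program} (CCP) requires an uncertain constraint to hold with a prescribed probability. A \emph{risk-constrained program} (RCP) bounds its conditional value-at-risk (CVaR) instead~\cite{RU}. When the distribution is known only through $N$ samples in $\mathbb R^m$, it is common to impose the constraint for every distribution in a Wasserstein ball around the empirical one~\cite{EK,CKW,Xie}.

Cherukuri and Hota~\cite{CH} studied when the optimal values of these robust programs converge from above to the true ones, and left the rate open. Their formulation allows a general complete metric on the uncertainty set. Its statistical hypothesis is \emph{coverage}: the probabilities that the balls miss the true distribution are summable. The metric is thus a design variable, and the limit of this approach is the best rate over all metrics. Two demands compete here. Short distances make coverage cheap, but they also make it cheap to move mass across the boundary of the constraint.

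For the Euclidean metric and $m\ge3$, coverage needs in general a radius of order $N^{-1/m}$~\cite{Dudley,FG}. Worst-case probabilities typically grow like the square root of the radius~\cite{YG}, which gives the rate $N^{-1/(2m)}$ for CCPs. Faster rates have been obtained by giving up coverage~\cite{YG,Gao,LM} or by replacing optimal transport with another discrepancy~\cite{Fang}. Transport costs have also been learned from data~\cite{BKZM}. Closest to our question, \cite{Ohnemus} numerically minimizes the robust value over a parametric family of costs subject to coverage. We know of no published result on the rate that the best metric can reach.

In this paper we determine the best exponent over continuous metrics on $[0,1]^m$, $m\ge3$, that do not depend on the samples. Under coverage, the rates are as follows.
\begin{center}\small
\begin{tabular}{lcc}
\hline
Metric & RCP & CCP\\ \hline
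Euclidean & $N^{-1/m}$ & $N^{-1/(2m)}$\\
best single metric & $N^{-1/m}$ & $(\log N/N)^{1/(m+2)}$\\
best sequence of metrics & $N^{-1/m}$ & $N^{-1/(m+2)}$\\ \hline
\end{tabular}
\end{center}
The upper bounds concern convex, Lipschitz, strictly feasible RCPs, and CCPs with a bounded density and regular constraint boundaries at almost every risk level. The lower bounds use $m$ scalar programs, and those over all metrics for CCPs hold along subsequences. They match up to constants, except that a factor $(\log\log N)^{1/(m+2)}$ remains open for a single metric.

Our main results are the last two CCP entries. A change of metric lowers the number of samples needed for accuracy $\delta$ from $\delta^{-2m}$ to $\delta^{-(m+2)}$, and no further. Keeping one metric for all $N$, as in~\cite{CH}, has a logarithmic price. The metric we construct folds the cube into the plane and yet induces the usual topology. The logarithm is that of planar random matching~\cite{AKT}, and we show that every metric incurs almost all of it.

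\noindent{\bf Notation:} We write $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$, $x\wedge y=\min(x,y)$, and $\vol$ for Lebesgue measure. The positive constants $C$ and $\kappa$ may change from line to line and never depend on $N$.

\section{Technical Preliminaries}

Throughout, $\Xi=[0,1]^m$ with $m\ge3$. The samples $\data_1,\data_2,\dots$ are i.i.d.\ with law $\Pb$ on $\Xi$, and $\Ph$ is the empirical distribution of the first $N$.

\subsubsection{Conditional value-at-risk}
For $\alpha\in(0,1)$,
\[
\CVaR^\Pb_\alpha(Y):=\min_t\{t+\alpha^{-1}\Eb_\Pb(Y-t)_+\}.
\]
If $Y\in[0,1]$, the minimum can be restricted to $t\in[0,1]$.

\subsubsection{Wasserstein ambiguity sets}
A metric $d$ on $\Xi$ is \emph{admissible} if it is continuous on $\Xi\times\Xi$. By compactness, it is then complete and induces the usual topology. The distance $W_d(\mu,\nu)$ is the minimum of $\Eb\,d(Y,Y')$ over couplings of $\mu$ and $\nu$. By duality, it is also the supremum of $\Eb_\mu f-\Eb_\nu f$ over functions $f$ that are $1$-Lipschitz for $d$.

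A \emph{design} is a deterministic sequence $(d_N,\eps_N)$ of admissible metrics and positive radii. It may depend on $\Pb$. It is \emph{fixed} if $d_N$ does not depend on $N$. Its ambiguity sets are
\[
\MM_N:=\{\Qb\mid W_{d_N}(\Qb,\Ph)\le\eps_N\}.
\]

\begin{assumption}\longthmtitle{Coverage}\label{as:cov}
$\sum_N\Pb^N(\Pb\notin\MM_N)<\infty$.
\end{assumption}

This is the finite-sample hypothesis of~\cite{CH}, without the requirement $\eps_N\to0$, which our constructions meet anyway. It implies that almost surely $\Pb\in\MM_N$ for all large $N$. By McDiarmid's inequality~\cite{BLM}, it holds whenever $d_N\le D$ and
\begin{equation}\label{eq:mcd}
\eps_N\ge\Eb W_{d_N}(\Pb,\Ph)+D\sqrt{\log N/N}
\end{equation}
for all large $N$.

\subsubsection{Test programs}
We minimize $c^\intercal x$ over a set $X$, with a continuous constraint function $F(x,\xi)$. For $l\in[m]$, the $l$-th \emph{test program} has $\Pb$ uniform on $\Xi$ and
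\[
X=[0,1],\qquad c=1,\qquad F(x,\xi)=\xi_l-x .
\]

\section{Distributionally robust risk-constrained programs and their best rate}

Let $\Jr$ be the infimum of $c^\intercal x$ over $x\in X$ subject to $\CVaR^\Pb_\alpha(F(x,\xi))\le0$. Let $\Jdr$ be the value when the constraint is imposed for all $\Qb\in\MM_N$.

For the Euclidean metric, $\Eb W_d(\Pb,\Ph)\le CN^{-1/m}$~\cite{FG}, so a radius of this order gives coverage. Suppose that $X$ is compact and convex, $F$ is convex in $x$ and $L$-Lipschitz in $\xi$, and some point satisfies the true constraint strictly. When $\Pb\in\MM_N$, the robust constraint function exceeds the true one by at most $2L\eps_N/\alpha$. Mixing an optimizer with the strictly feasible point gives $\Jdr-\Jr=O(N^{-1/m})$ almost surely. The next result shows that other metrics do no better.

\begin{theorem}\longthmtitle{Lower bound for risk constraints}\label{th:risk}
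Let $\alpha\in(0,1)$, let $\Pb$ be uniform, and let a design satisfy Assumption~\ref{as:cov}. Almost surely, for every large $N$, some test program has $\Jdr-\Jr\ge\kappa N^{-1/m}$, where $\kappa$ depends only on $m$ and $\alpha$.
\end{theorem}
\begin{proof}
Suppose $\Pb\in\MM_N$, and let $(Y,Y')$ be an optimal coupling of $\Pb$ and $\Ph$. Let $\Qb_l$ be the law of whichever of $Y,Y'$ has the larger $l$-th coordinate. Then $\Qb_l\in\MM_N$. Put
\[
e_l(t):=\Eb|(Y_l-t)_+-(Y'_l-t)_+|,
\]
which is nonincreasing in $t$. Let $D_N$ be the supremum of $|\Eb(Y_l-t)_+-\Eb(Y_l'-t)_+|$ over $l\in[m]$ and $t\in[0,1]$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $D_N=O(\sqrt{\log N/N})$ almost surely. Since $2\max(y,y')=y+y'+|y-y'|$ and $\Jr=1-\alpha/2$,
\begin{multline*}
t+\alpha^{-1}\Eb_{\Qb_l}(\xi_l-t)_+\\
\ge\Jr+\frac{(t-1+\alpha)^2+e_l(t)-D_N}{2\alpha}
\end{multline*}
for $t\in[0,1]$. Splitting this range at $t_0:=1-\alpha/2$ gives, for the $l$-th program,
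\[
2\alpha(\Jdr-\Jr)\ge\min\{\alpha^2/4,e_l(t_0)\}-D_N.
\]
The vector $((Y_l-t_0)_+)_l$ has density one on $(0,\alpha/2]^m$, whereas $((Y'_l-t_0)_+)_l$ takes at most $N$ values. The cubes of half-side $h=\alpha N^{-1/m}/8$ around these values have total volume at most $(\alpha/4)^m$. Hence $\sum_le_l(t_0)\ge h(\alpha/4)^m$. As $D_N=o(N^{-1/m})$, the claim follows.
\end{proof}

\section{Distributionally robust chance-constrained programs and their best rate}

Let $A_x:=\{\xi\in\Xi\mid F(x,\xi)>0\}$, and define
\begin{align*}
\Jc(\alpha)&:=\inf\{c^\intercal x\mid x\in X,\ \Pb(A_x)\le\alpha\},\\
\Jdc(\alpha)&:=\inf\{c^\intercal x\mid x\in X,\ \sup_{\Qb\in\MM_N}\Qb(A_x)\le\alpha\}.
\end{align*}
We first construct good metrics and then prove the lower bounds. Only the constructions use the following assumption.

\begin{assumption}\longthmtitle{Regularity of CCP}\label{as:reg}
The law $\Pb$ has a density bounded by $\rho$. There is $L\ge1$ such that every $A=A_x$, $x\in X$, satisfies
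\begin{equation}\label{eq:bd}
\vol(\partial_hA)\le Lh\quad\text{for all }h>0.
\end{equation}
Here $\partial_hA$ is the set of points of $\Xi$ within sup-norm distance $h$ of both $A$ and $\Xi\setminus A$.
\end{assumption}

Condition~\eqref{eq:bd} holds with $L=L(m)$ if $\Xi\setminus A$ is convex. It therefore holds whenever $F$ is convex in $\xi$, as for individual and joint linear chance constraints.

We now define the single metric. For $j\ge0$, a \emph{level-$j$ cube} is a set $4^{-j}(z+[0,1)^m)\subset[0,4)^m$ with $z\in\mathbb Z^m$. Fix a bijection $\iota:\{0,1,2,3\}^m\to\{0,\dots,2^m-1\}^2$ and set
\[
\psi(\xi):=\sum_{j\ge0}2^{-mj}\,\iota\bigl(\lfloor4^j\xi\rfloor\bmod4\bigr),\qquad\xi\in[0,4)^m.
\]
This is the classical interleaving of digits. It maps each level-$j$ cube into a closed square of side $2^{-mj}$, and carries volume on the cube to area on the square. Distinct cubes of one level correspond to distinct squares of one grid.

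The map $\psi$ is discontinuous, so we average it over a very thin set of shifts. Let $n_0:=0$ and $n_i:=2^i$ for $i\ge1$. Let $b_1,b_2,\dots$ be independent and uniform on $\{0,1,2,3\}^m$. Put $u:=\sum_{i\ge1}b_i4^{-n_i}$ and
\begin{equation}\label{eq:fold}
d_\star(\xi,\omega):=\Eb_u\|\psi(\xi+u)-\psi(\omega+u)\|_2 .
\end{equation}
The next lemma is proved in the appendix.

\begin{lemma}\longthmtitle{Properties of the folded metric}\label{le:fold}
The function $d_\star$ is an admissible metric. If $\Pb$ has a density bounded by $\rho$, then the following hold.
\begin{enumerate}
\item[(i)] For $N\ge16$, with $C=C(m)$,
\[
\Eb W_{d_\star}(\Pb,\Ph)\le C\,\frac{\sqrt{\log N}+\sqrt\rho\,\log\log N}{\sqrt N}.
\]
\item[(ii)] If $A$ is open in $\Xi$ and satisfies~\eqref{eq:bd}, then for all $\Qb$, with $C=C(m,\rho,L)$,
\[
\Qb(A)\le\Pb(A)+C\,W_{d_\star}(\Qb,\Pb)^{2/(m+2)}.
\]
\end{enumerate}
\end{lemma}

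\begin{theorem}\longthmtitle{Attainable rates}\label{th:up}
There are two designs, depending only on $m$,
\begin{enumerate}
\item[(i)] one with rate $\delta_N=N^{-1/(m+2)}$, and
\item[(ii)] a fixed one with rate $\delta_N=(\log N/N)^{1/(m+2)}$,
\end{enumerate}
with the following property. Under Assumption~\ref{as:reg}, they satisfy Assumption~\ref{as:cov}, and almost surely, for all large $N$ and all $x\in X$,
\begin{equation}\label{eq:sandwich}
\Pb(A_x)\le\sup_{\Qb\in\MM_N}\Qb(A_x)\le\Pb(A_x)+C\delta_N,
\end{equation}
where $C=C(m,\rho,L)$. Consequently, for almost every $\alpha$ in any interval on which $\Jc$ is finite, $\Jdc(\alpha)-\Jc(\alpha)$ is almost surely eventually nonnegative and $O(\delta_N)$.
\end{theorem}
\begin{proof}
For (ii), take $d_\star$ and $\eps_N=C\sqrt{\log(N+1)/N}$ with $C=C(m)$ large. Lemma~\ref{le:fold}(i) and~\eqref{eq:mcd} give coverage. When $\Pb\in\MM_N$, every $\Qb\in\MM_N$ is within $2\eps_N$ of $\Pb$, so Lemma~\ref{le:fold}(ii) gives~\eqref{eq:sandwich}.

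For (i), we use a continuous version of the total variation distance between histograms. Let $q=\lceil1/\delta_N\rceil$. Let $\chi$ be a continuous function on $[0,1]$ that increases linearly by one on each layer $[p/q-1/(qN),\,p/q]$, $p\in[q]$, and is constant between layers. Set $\eps_N:=2\delta_N$ and
\[
d_N(\xi,\omega):=\bigl(1\wedge\max_l|\chi(\xi_l)-\chi(\omega_l)|\bigr)+\|\xi-\omega\|_\infty/N.
\]
Then $d_N\le2$. The points with a coordinate in a layer have probability at most $\rho m/N$. The others form $q^m$ boxes of diameter at most $1/N$. Centering a $1$-Lipschitz function so that $|f|\le1$, and approximating it by a constant on each box, gives
\[
\Eb W_{d_N}(\Pb,\Ph)\le\sqrt{q^m/N}+\frac{2\rho m+2}{N}=(1+o(1))\delta_N.
\]
So~\eqref{eq:mcd} holds. Moreover, $d_N(\xi,\omega)<1$ implies $\|\xi-\omega\|_\infty<2/q$. Duality applied to $(1-d_N(\cdot,A_x))_+$ gives $\Qb(A_x)\le\Pb(A_x)+2\rho L/q+2\eps_N$ for $\Pb,\Qb\in\MM_N$. This proves~\eqref{eq:sandwich}.

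In both cases $\Jc(\alpha)\le\Jdc(\alpha)\le\Jc(\alpha-C\delta_N)$ for large $N$. The last assertion follows because a monotone function is differentiable almost everywhere.
\end{proof}

We turn to the lower bounds. The plan is to show that an accurate robust program forces the metric to separate many cells, and that many separated cells force a large radius. For a given metric $d$, write $A^r:=\{\xi\mid d(\xi,A)<r\}$. We call $A^r\setminus A$ a \emph{collar} of $A$.

\begin{lemma}\longthmtitle{Accuracy forces thin collars}\label{le:collar}
Let $\Pb$ be arbitrary, $A$ Borel, and $\delta\ge2/\sqrt N$. Suppose that $\sup_{\Qb\in\MM_N}\Qb(A)\le\Pb(A)+\delta$ with probability at least $1/2$. Then, in the metric $d_N$, we have $\Pb(A^r\setminus A)\le2\delta$ for $r=\eps_N/(3\delta)$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, with probability at least $7/8$ the empirical and true masses differ by at most $\delta$ for both $A$ and $A^r$. Fix a sample for which this and the assumed event hold. As in~\cite{CKW}, we move nearby mass into $A$. Moving up to $3\delta$ units from $A^r\setminus A$ costs at most $\eps_N$, so
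\[
\min\{\Ph(A)+3\delta,\ \Ph(A^r)\}\le\Pb(A)+\delta.
\]
The first entry is at least $\Pb(A)+2\delta$. Thus the second obeys the bound, and $\Pb(A^r)\le\Pb(A)+2\delta$.
\end{proof}

Put $A_{l,s}:=\{\xi\in\Xi\mid\xi_l>s\}$. The $l$-th test program has $\Jc(\alpha)=1-\alpha$, and we denote its gap by
\[
\Delta_N(l,\alpha):=\Jdc(\alpha)-(1-\alpha).
\]
The event $\Delta_N(l,1-t)\le\delta$ is the event $\sup_{\Qb\in\MM_N}\Qb(A_{l,t+\delta})\le1-t$. It implies the event in Lemma~\ref{le:collar} for $A=A_{l,t+\delta}$. The supremum is the value of a fractional knapsack problem in the distances from the samples to $A$, so $\Delta_N$ is jointly measurable in $\alpha$ and the samples.

\begin{remark}\longthmtitle{Comparison with the Euclidean metric}
For the Euclidean metric and uniform $\Pb$, coverage forces $\eps_N\ge\kappa N^{-1/m}$ for large $N$~\cite{Dudley}, and the collar is a slab of width $r$. Lemma~\ref{le:collar} then requires $\delta^2\ge\eps_N/6$ when $\delta$ is small. Hence every test program has $\Delta_N\ge\kappa N^{-1/(2m)}$ with probability at least $1/2$ for large $N$. Conversely, under Assumption~\ref{as:reg}, $\Qb(A_x)\le\Pb(A_x)+\rho Lr+2\eps_N/r$ for $\Pb,\Qb\in\MM_N$ and $r>0$, so this rate is attained. This is the square-root behavior described in~\cite{YG}. \hfill$\bullet$
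\end{remark}

Fix compact sets $T_1,\dots,T_m\subset[0,1]$ of common measure $\lambda>0$. Put $U:=\prod_lT_l$ and $b:=\lambda^m/(6m)$. We say that $d$ has \emph{$(r,\gamma)$-collars} if for all $l\in[m]$ and $t\in T_l$ there is $s\in[t,t+\gamma]$ with $\vol(A_{l,s}^r\setminus A_{l,s})\le2\gamma$. A family of sets is \emph{$r$-separated} if points of different members are at distance at least $r$.

\begin{lemma}\longthmtitle{Thin collars give separated cells}\label{le:cells}
Let $d$ have $(r,\gamma)$-collars and let $q\in\mathbb N$. There is an $r$-separated family of at most $q^m$ Borel subsets of $U$, each of volume at most $(\lambda/q)^m$, that covers $U$ up to volume $3mq\gamma$.
\end{lemma}
\begin{proof}
Cut each $T_l$ into $q$ parts of equal measure at $q-1$ of its own points, and take products. For each cut $t\in T_l$, with its associated $s$, delete $\{t<\xi_l\le s\}$ and $A_{l,s}^r\setminus A_{l,s}$. This removes volume at most $3\gamma$ per cut. Two remaining points in different cells satisfy $\xi_l\le t<\omega_l$ for some cut, up to their order. Then $\omega\in A_{l,s}$ and $\xi\notin A_{l,s}^r$.
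\end{proof}

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the samples.

\begin{lemma}\longthmtitle{Separated cells force a large radius}\label{le:one}
Let $\Pb$ be uniform, $d$ admissible, and $\eps>0$. Suppose $W_d(\Pb,\Ph)\le\eps$ with probability at least $1/2$.
\begin{enumerate}
\item[(i)] Let $R>0$, and let $f$ be $1$-Lipschitz for $d\wedge R$, depending measurably on the samples and signs. Then
\[
\Eb\sum_i\sigma_if(\data_i)\le2N\eps+R\sqrt N+\sqrt{N\Eb\|f\|_\infty^2}.
\]
\item[(ii)] Suppose a finite $r$-separated family has total volume at least $p$, and its members have volume at most $v$, where $1/N\le v\le(p/12)^2$. Then $\eps\ge rp/(16\sqrt{Nv})$.
\item[(iii)] There are $\kappa_0>0$ and $N_0$, depending only on $m$ and $\lambda$, such that for $N\ge N_0$ and $\gamma=\kappa_0N^{-1/(m+2)}$ the metric $d$ does not have $(\eps/(3\gamma),\gamma)$-collars.
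\end{enumerate}
\end{lemma}
\begin{proof}
(i) Changing one sample changes $w:=W_{d\wedge R}(\Pb,\Ph)$ by at most $R/N$. Hence $\operatorname{Var}w\le R^2/(4N)$~\cite{BLM}. A median of $w$ is at most $\eps$, so $\Eb w\le\eps+R/(2\sqrt N)$. Symmetrization~\cite[Lemma 2.3.6]{VW} gives
\[
\Eb\sup_g\Bigl|\sum_i\sigma_i\bigl(g(\data_i)-\Eb_\Pb g\bigr)\Bigr|\le2N\Eb w,
\]
where $g$ ranges over the $1$-Lipschitz functions for $d\wedge R$. Bound the remaining term $(\Eb_\Pb f)\sum_i\sigma_i$ by Cauchy--Schwarz.

(ii) For a member $B$, put $Y_B:=\sum_i\sigma_i\one_B(\data_i)$ and $\mu_B:=N\vol(B)$. Then $\Eb Y_B^2=\mu_B$ and $\Eb Y_B^4\le\mu_B+3\mu_B^2$. H\"older's inequality yields
\[
\Eb|Y_B|\ge\mu_B/\sqrt{1+3\mu_B}\ge\mu_B/(2\sqrt{Nv}).
\]
By separation, $f:=\sum_B\operatorname{sign}(Y_B)(r/2-d(\cdot,B))_+$ is $1$-Lipschitz for $d\wedge r$, and $\|f\|_\infty\le r/2$. It does not depend on the signs of samples outside the family, so those samples contribute zero in expectation. Part (i) gives
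\[
(rp/4)\sqrt{N/v}\le2N\eps+\tfrac32r\sqrt N.
\]
The last term is at most half of the left side.

(iii) Suppose otherwise, and apply Lemma~\ref{le:cells} with $q=\lfloor b/\gamma\rfloor$. For large $N$, part (ii) applies with $p=\lambda^m/2$ and $v=(\lambda/q)^m\le C\gamma^m$. It gives $\lambda^m\le96\gamma\sqrt{Nv}\le C\kappa_0^{(m+2)/2}$, which is false for small $\kappa_0$.
\end{proof}

We can now state the main lower bound.

\begin{theorem}\longthmtitle{Lower bounds over all metrics}\label{th:low}
Let $\Pb$ be uniform and let a design satisfy Assumption~\ref{as:cov}. Set
\begin{enumerate}
\item[(i)] $\delta_N=N^{-1/(m+2)}$ for a general design, or
\item[(ii)] $\delta_N=\bigl(\frac{\log N}{N\log\log N}\bigr)^{1/(m+2)}$ for a fixed design.
\end{enumerate}
There is $l\in[m]$ such that, for almost every $\alpha\in(0,1)$,
\[
\limsup_{N\to\infty}\Delta_N(l,\alpha)/\delta_N>0\quad\text{almost surely.}
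\]
\end{theorem}
\begin{proof}
\emph{Step 1: Reduction to collars, and proof of (i):}
The upper limit is almost surely constant by the Hewitt--Savage law, and $\Delta_N\ge0$ eventually by coverage. Suppose the claim fails. Then for every $l$ there is a set of $\alpha$ of positive measure on which $\Delta_N/\delta_N\to0$ almost surely. By Egorov's theorem, there are compact sets $T_l\subset(0,1)$ of common measure $\lambda>0$ such that
\[
\max_l\sup_{t\in T_l}\Eb\bigl[1\wedge(|\Delta_N(l,1-t)|/\delta_N)\bigr]\to0.
\]
By Lemma~\ref{le:collar}, for every $\zeta>0$ and all large $N$,
\begin{equation}\label{eq:collars}
d_N\text{ has }(\eps_N/(3\gamma),\gamma)\text{-collars for all }\gamma\ge\zeta\delta_N.
\end{equation}
In case (i), this contradicts Lemma~\ref{le:one}(iii).

From now on we treat case (ii), with $d_N=d$. The collars obtained at different sample sizes now constrain the same metric, and we combine their effects. Fix $\eta\in(0,1)$. The constants $C,\kappa$ below depend only on $m$ and $\lambda$. How large an index must be may also depend on $\eta$ and the design.

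\emph{Step 2: Separated cells at many scales:}
For large $j$, set
\[
N_j:=\Bigl\lceil\frac{\eta\,2^{(m+2)j}j}{\log j}\Bigr\rceil,\quad
\bar r_j:=\frac{2^j\eps_{N_j}}{3b},\quad a_j:=2^{mj/2}\bar r_j.
\]
Since $\delta_{N_j}=O(2^{-j})$ for fixed $\eta$, \eqref{eq:collars} shows that $d$ has $(\bar r_j,b2^{-j})$-collars. Lemma~\ref{le:cells} with $q=2^j$ gives an $\bar r_j$-separated family $\BB_j$ of sets of volume at most $\lambda^m2^{-mj}$. Their union $G_j\subset U$ has volume at least $\lambda^m/2$. The definitions and Lemma~\ref{le:one}(ii), respectively, give
\begin{align}
\sqrt{N_j}\,\eps_{N_j}&\le Ca_j\sqrt{\eta j/\log j},\label{eq:a1}\\
a_i&\le C\sqrt{N_j}\,\eps_{N_j}\quad\text{for large }i\le j.\label{eq:a2}
\end{align}
Take $k$ large and $\JJ:=\{mk,\dots,(m+1)k-1\}$. Let $j^*$ minimize $a_j$ over $\JJ$, and put
\[
a:=a_{j^*},\qquad N:=N_{j^*},\qquad r_j:=a2^{-mj/2}.
\]
Each $\BB_j$, $j\in\JJ$, is $r_j$-separated. By~\eqref{eq:a1},
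\begin{equation}\label{eq:target}
\sqrt N\eps_N\le Ca\sqrt{\eta k/\log k}.
\end{equation}
We will contradict this for small $\eta$. Note that \eqref{eq:a1}--\eqref{eq:target} imply
\begin{equation}\label{eq:a3}
\sqrt{N_i}\,\eps_{N_i}\le Cak\quad\text{for large }i\le mk.
\end{equation}

\emph{Step 3: Small local nets:}
For $j\in\JJ$, let $i$ be the least index with $N_i\ge k^{10}2^{mj}$. Then $i$ is large, $i\le mk$, and $N_i\le Ck^{10}2^{mj}$. By~\eqref{eq:a3}, $\eps_{N_i}\le Cr_j/k^4$. A sample of size $N_i$ whose ball contains $\Pb$ therefore provides a deterministic set $\NN_j$ with
\[
|\NN_j|\le Ck^{10}2^{mj},\qquad\int_\Xi d(\xi,\NN_j)\,\mathrm d\xi\le Cr_j/k^4.
\]
By Markov's inequality, the compact set
\[
S:=\{\xi\mid d(\xi,\NN_j)\le r_j/k^2\text{ for all }j\in\JJ\}
\]
has volume at least $1-C/k$.

Let $\NN_j(\xi):=\{z\in\NN_j\mid d(\xi,z)<r_j/2\}$. Apply Lemma~\ref{le:cells} again, now with $q=\lfloor2^j/k^2\rfloor$. It covers $U$, up to volume $k^{-2}$, by $r_j$-separated sets of volume at most $Ck^{2m}2^{-mj}$. An open ball of radius $r_j/2$ meets at most one of them. Hence the integral of $|\NN_j(\xi)|$ over their union is at most $Ck^{2m+10}$. By Markov's inequality,
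\[
S':=\{\xi\in S\cap U\mid|\NN_j(\xi)|\le k^{2m+12}\text{ for all }j\in\JJ\}
\]
satisfies $\vol(U\setminus S')\le C/k$.

\emph{Step 4: A random field:}
Let $\mathcal E$ be the event that every $B\in\BB_j$, $j\in\JJ$, contains at most $2N2^{-mj}$ of the $N$ samples. There are at most $2^{Ck}$ such sets, and $N2^{-mj}\ge\eta2^{mk}$. By Chernoff's bound, $\Pb^N(\mathcal E)\to1$ as $k\to\infty$.

Fix a sample in $\mathcal E$. For $B\in\BB_j$, $j\in\JJ$, define
\[
\varphi_B:=\Bigl(\frac{r_j}2-d(\cdot,B)\Bigr)_+,\quad
e_B:=\frac{(\one_B(\data_i))_{i\in[N]}}{\sqrt{N2^{-mj}}},
\]
and let
\[
Z(\xi):=\sum_{j\in\JJ}\sum_{B\in\BB_j}\langle\sigma,e_B\rangle\varphi_B(\xi).
\]
For $B\in\BB_j$ and $B'\in\BB_{j'}$ we have $0\le\langle e_B,e_{B'}\rangle\le2\cdot2^{-m|j-j'|/2}$. At each level, at most two of the numbers $\varphi_B(\xi)-\varphi_B(\omega)$ are nonzero, and each is at most $d(\xi,\omega)$ in modulus. Thus $Z(\xi)-Z(\omega)$ is a linear form in $\sigma$ whose coefficient vector has norm at most $C\sqrt k\,d(\xi,\omega)$.

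Put $\Gamma:=\max_B|\langle\sigma,e_B\rangle|$, $R:=r_{mk}/4$, and $r_-:=\min_{j\in\JJ}r_j$. Hoeffding's inequality gives $\Eb_\sigma\Gamma^2\le Ck$. Also, $Z$ is $2k\Gamma$-Lipschitz and $\|Z\|_\infty\le C\Gamma R$.

Fix $\xi\in S'$. By Markov's and Hoeffding's inequalities and a union bound over at most $k^{2m+13}$ points, with $\sigma$-probability at least $3/4$ we have $\Gamma\le C\sqrt k$ and
\[
|Z(\xi)-Z(z)|\le Cr_j\sqrt{k\log k}\quad(j\in\JJ,\ z\in\NN_j(\xi)).
\]
Let $M:=C\sqrt{k\log k}$ with $C$ large enough. We claim that, on this event,
\begin{equation}\label{eq:slope}
|Z(\xi)-Z(\omega)|<M\,(d(\xi,\omega)\wedge R)
\end{equation}
for all $\omega\in S$ with $d(\xi,\omega)>r_-/4$. If $d(\xi,\omega)>R$, this follows from the bound on $\|Z\|_\infty$. Otherwise, take the largest $j\in\JJ$ with $d(\xi,\omega)\le r_j/4$, so that $r_j\le Cd(\xi,\omega)$. Some $z\in\NN_j$ is within $r_j/k^2$ of $\omega$. It belongs to $\NN_j(\xi)$, and $|Z(z)-Z(\omega)|\le2\Gamma r_j/k\le Cr_j$. This proves~\eqref{eq:slope}.

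\emph{Step 5: A Lipschitz function correlated with the signs:}
Set $f:=0$ outside $\mathcal E$. On $\mathcal E$, set
\[
f(\xi):=\min_{\omega\in S}\bigl\{Z(\omega)/M+(d(\xi,\omega)\wedge R)\bigr\}.
\]
This function is $1$-Lipschitz for $d\wedge R$, and $\Eb\|f\|_\infty^2\le CR^2$. When~\eqref{eq:slope} holds at $\xi\in S'$, comparison with $\omega=\xi$ shows that every minimizer is within $r_-/4$ of $\xi$.

Fix $i\in[N]$. The coefficient of $\sigma_i$ in $Z(\omega)$ is
\[
H_i(\omega):=\sum_{j\in\JJ}\sum_{B\in\BB_j}e_B(i)\varphi_B(\omega)\ge0.
\]
Let $f^\pm$ denote $f$ with $\sigma_i$ set to $\pm1$, and let $\omega^*$ attain $f^+(\data_i)$. Using $\omega^*$ as a candidate in $f^-$ gives
\[
f^+(\data_i)-f^-(\data_i)\ge2H_i(\omega^*)/M\ge0.
\]
So no sample makes a negative expected contribution.

If $\data_i\in S'$, then given $\sigma_i=1$, condition~\eqref{eq:slope} holds at $\data_i$ with probability at least $1/2$. In that case $\varphi_B(\omega^*)\ge r_j/4$ whenever $\data_i\in B\in\BB_j$. Hence $H_i(\omega^*)\ge a\nu(\data_i)/(4\sqrt N)$, where $\nu:=\sum_{j\in\JJ}\one_{G_j}$. It follows that
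\[
\Eb_\sigma[\sigma_if(\data_i)]\ge\frac{a\,\nu(\data_i)}{8M\sqrt N}\,\one_{S'}(\data_i)\one_{\mathcal E}.
\]
For large $k$, the expectation of $\nu(\data_i)\one_{S'}(\data_i)\one_{\mathcal E}$ is at least
\[
k\bigl(\lambda^m/2-C/k-\Pb^N(\mathcal E^c)\bigr)\ge k\lambda^m/4.
\]
Summing over $i$ and applying Lemma~\ref{le:one}(i) gives
\[
\sqrt N\eps_N\ge\kappa a\sqrt{k/\log k}-CR.
\]
Since $R\le a2^{-k}$, this contradicts~\eqref{eq:target} if $\eta$ is chosen small and then $k$ large.
\end{proof}

In Theorem~\ref{th:low}, the design knows $\Pb$ but must serve $m$ programs. The same exponent arises when it knows the program and the risk level but not $\Pb$. Consider the joint chance-constrained program
\begin{equation}\label{eq:joint}
\min_{x\in[0,1]^m}\ \sum_lx_l\quad\text{s.t.}\quad\Pb(\xi\le x)\ge1-\alpha,
\end{equation}
and let $\mathcal P$ be the class of laws with density in $[2^{-m},2^m]$.

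\begin{theorem}\longthmtitle{Metrics tailored to one program}
Let $\alpha\in(0,1/4]$. There is $\kappa=\kappa(m,\alpha)>0$ such that the following holds for all large $N$. Suppose an admissible metric and a positive radius satisfy $\Pb^N(\Pb\in\MM_N)\ge3/4$ for every $\Pb\in\mathcal P$. Then, for some $\Pb\in\mathcal P$, program~\eqref{eq:joint} satisfies
\[
\Pb^N\bigl(\Jdc-\Jc>\kappa N^{-1/(m+2)}\bigr)>1/4.
\]
\end{theorem}
\begin{proof}
Let $T_l=[1-2\alpha,1-\alpha]$ for all $l$. For $t\in T_l$, put $\theta:=\alpha/(1-t)\in[1/2,1]$. Let $\Pb_{l,t}\in\mathcal P$ have independent coordinates whose densities are constant on each half of $[0,1]$. On the upper half, the density is $\theta$ for coordinate $l$ and $3/2$ for the others.

A feasible $x$ has all coordinates at least $1/2$. With $y:=\sum_{l'\ne l}(1-x_{l'})$, feasibility implies
\[
1-\theta(1-x_l)\ge(1-\alpha)e^{3y/2}\ge(1-\alpha)(1+3y/2),
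\]
and so $x_l\ge t+9y/8$. The cost is $m-1+x_l-y$. The optimum is therefore attained at $x_l=t$, $y=0$. A feasible point within $\delta$ of the optimal cost has $y\le8\delta$ and $x_l\le t+9\delta$.

Suppose the claim fails, and let $\delta=\kappa N^{-1/(m+2)}$. Under each $\Pb_{l,t}$, with probability at least $1/2$, a robust optimizer is feasible for~\eqref{eq:joint} and within $\delta$ of the optimal cost. For $A:=A_{l,t+9\delta}$ this implies
\[
\sup_{\Qb\in\MM_N}\Qb(A)\le\alpha\le\Pb_{l,t}(A)+9\delta.
\]
Lemma~\ref{le:collar} gives $\vol(A^r\setminus A)\le18\cdot2^m\delta$ for $r=\eps_N/(27\delta)$. Hence the metric has $(\eps_N/(3\gamma),\gamma)$-collars with $\gamma=9\cdot2^m\delta$. The uniform law belongs to $\mathcal P$, so this contradicts Lemma~\ref{le:one}(iii) when $\kappa=\kappa_0/(9\cdot2^m)$.
\end{proof}

\begin{remark}\longthmtitle{Discussion on assumptions}
The test programs satisfy Assumption~\ref{as:reg}, so Theorems~\ref{th:up} and~\ref{th:low} apply to the same instances. The lower bounds measure the price of coverage, since an empirical quantile estimates the value of a test program at rate $N^{-1/2}$. For chance constraints, they do not address Wasserstein distances of higher order or metrics fitted to the samples that define $\Ph$. We make no claim that $d_\star$ leads to tractable programs. \hfill$\bullet$
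\end{remark}

\section{Conclusion}

For $1$-Wasserstein balls on $[0,1]^m$, $m\ge3$, that cover the true distribution, we have found the best convergence exponent over continuous, sample-independent metrics. Under the stated regularity conditions it is $1/m$ for risk constraints, where the Euclidean metric is optimal, and $1/(m+2)$ for chance constraints, where it is not. For chance constraints, a single metric is strictly slower than a sequence of metrics, and its best rate is determined up to $(\log\log N)^{1/(m+2)}$. We have not removed that factor, which enters through the union bound in Step~4 of Theorem~\ref{th:low}.

\section*{Appendix}

The proof below combines the nested-partition bound for empirical measures~\cite{Dudley,WB} with a discrete form of the Fourier proof~\cite{BL} of the planar matching bound~\cite{AKT}.

\medskip
\noindent{\bf Proof of Lemma~\ref{le:fold}:}

\emph{Step 1: Admissibility:}
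Clearly $d_\star$ is a bounded pseudometric. Fix $\xi$. The digit vector of $\xi+u$ at position $n_i$ is
\[
b_i+\Bigl\lfloor4^{n_i}\Bigl(\xi+\sum_{s>i}b_s4^{-n_s}\Bigr)\Bigr\rfloor\pmod4.
\]
It depends only on $(b_s)_{s\ge i}$ and is uniform given $(b_s)_{s>i}$. These vectors are thus independent and uniform, and almost surely each value occurs infinitely often. On that event, $\xi+u$ is interior to its cube at every level, and $\psi(\xi+u)$ is interior to the corresponding square.

The first property makes $\psi$ continuous at $\xi+u$. By dominated convergence, $d_\star(\xi,\omega)\to0$ as $\omega\to\xi$, so $d_\star$ is continuous. The second property gives $\psi(\omega+u)\ne\psi(\xi+u)$ for $\omega\ne\xi$, so $d_\star$ is a metric.

\emph{Step 2: Proof of (ii):}
We may assume $A\neq\emptyset$. Fix an integer $k\ge0$, put $r:=2^{-mk}$, and fix $u$. Call a cube \emph{mixed} if it meets both $A+u$ and $(\Xi\setminus A)+u$. For each mixed level-$j$ cube $V$, choose a point of $(V-u)\cap\Xi$. Its sup-norm neighborhood of radius $4^{-j}$ in $\Xi$ lies in $\partial_{2\cdot4^{-j}}A$ and has volume at least $4^{-mj}$. These neighborhoods overlap at most $4^m$ times. By~\eqref{eq:bd}, there are at most $C4^{(m-1)j}$ mixed cubes of level $j$.

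Call a cube \emph{terminal} if it is not mixed and either has level zero or has a mixed parent. There are at most $C4^{(m-1)j}$ terminal cubes of level $j$. Let $E_u$ be the set of $\xi\in\Xi$ for which one of the following holds:
\begin{itemize}
\item $\xi+u$ lies in a mixed cube of level $k$;
\item $\xi+u$ lies in a terminal cube of level $j\le k$, and $\psi(\xi+u)$ is within $r$ of the boundary of its square.
\end{itemize}
Since $\psi$ preserves measure and $m\ge3$,
\[
\vol(E_u)\le C4^{-k}+Cr\sum_{j\le k}4^{(m-1)j}2^{-mj}\le C4^{-k}.
\]
If $\xi\notin A\cup E_u$, then $\xi+u$ lies in a terminal cube of level at most $k$ that misses $A+u$. Hence $\|\psi(\xi+u)-\psi(\omega+u)\|_2\ge r$ for all $\omega\in A$. Averaging over $u$ shows that $g:=(1-d_\star(\cdot,A)/r)_+$ satisfies $\one_A\le g\le\Eb_u\one_{A\cup E_u}$. As $g$ is $(1/r)$-Lipschitz,
\[
\Qb(A)\le\Pb(A)+C4^{-k}+2^{mk}W_{d_\star}(\Qb,\Pb).
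\]
Optimizing over $k$ proves (ii) when $W_{d_\star}(\Qb,\Pb)\le1$. The other case is trivial.

\emph{Step 3: Partitions adapted to all shifts:}
From here on, $C$ depends only on $m$. Let
\[
K_i:=\Bigl\{\sum_{s>i}\beta_s4^{-n_s}\Bigm|\beta_s\in\{0,1,2,3\}\Bigr\}.
\]
This is a compact null set with minimum $0$ and maximum $\tau_i<4^{1-n_{i+1}}$. Its gaps consist, for each $s>i$, of fewer than $4^{s-i}$ intervals of length at most $4^{-n_s}$. The square roots of their lengths therefore sum to at most $C2^{-n_{i+1}}$.

Let $\Pi_j$ consist of the $m$-fold products of the components of $(0,1)\setminus(4^{-j}\mathbb Z-K_0)$. Up to null sets, these are nested partitions of $\Xi$. For every $u$ and $B\in\Pi_j$, the set $B+u$ lies in one level-$j$ cube.

Let $n_i\le j<n_{i+1}$. Then $4^{-j}\mathbb Z-K_0=4^{-j}\mathbb Z-K_i$. Each grid interval $(z,z+4^{-j})$ thus splits into a \emph{main} interval $(z,z+4^{-j}-\tau_i)$ and copies of the gaps of $K_i$. Call a box \emph{main} if all its factors are main. We obtain
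\begin{equation}\label{eq:sqrt}
\begin{aligned}
\sum_{B\in\Pi_j}\sqrt{\vol B}&\le C2^{mj},\\
\sum_{B\in\Pi_j\text{ not main}}\sqrt{\vol B}&\le C2^{mj}\,2^{j-n_{i+1}}.
\end{aligned}
\end{equation}

Let $c_j(\xi)$ be the lower corner of the level-$j$ cube of $\xi$. Put $\pi_j:=c_j$ on the main boxes of $\Pi_j$, and let $\pi_j$ map every other box to its center. For every $u$, the points $\xi+u$ and $\pi_j(\xi)+u$ share a level-$j$ cube. Hence
\begin{equation}\label{eq:pi}
d_\star(\xi,\pi_j(\xi))\le\sqrt2\,2^{-mj}.
\end{equation}

Next, let $z,z'$ be corners of level $n_{i+1}-1$ in the same level-$n_i$ cube. Since $\tau_i<4^{1-n_{i+1}}$, adding $u$ leaves their digits at positions $n_i<j<n_{i+1}$ unchanged. All other digits of $z+u$ and $z'+u$ agree. Therefore
\begin{equation}\label{eq:iso}
d_\star(z,z')=\|\psi(z)-\psi(z')\|_2 .
\end{equation}

\emph{Step 4: Reduction to planar grids:}
For a function $h$ built from a $1$-Lipschitz $f$ with $f(0)=0$, write
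\[
[h]:=\Eb\sup_f|\Eb_{\Ph}h-\Eb_\Pb h|.
\]
We must bound $[f]$. Suppose $h$ is constant on the boxes of $\Pi_j$ and $|h|\le C2^{-mj}$. Since $\Eb|\Ph(B)-\Pb(B)|\le\sqrt{\rho\vol(B)/N}$, \eqref{eq:sqrt} gives $[h]\le C\sqrt{\rho/N}$. If $h$ also vanishes on the main boxes, the bound gains a factor $2^{j-n_{i+1}}$.

Let $I$ be the least index with $n_I\ge\log_2N$. By~\eqref{eq:pi}, $[f-f\circ\pi_{n_I}]\le C/N$. Write
\[
f\circ\pi_{n_I}=f\circ\pi_0+\sum_{j=1}^{n_I}(f\circ\pi_j-f\circ\pi_{j-1}).
\]
The first term, and each term with $j\in\{n_1,\dots,n_I\}$, contributes at most $C\sqrt{\rho/N}$. For $n_i<j<n_{i+1}$, replace the $j$-th term by $f\circ c_j-f\circ c_{j-1}$. The difference is constant on the boxes of $\Pi_j$, and is at most $C2^{-mj}$ in modulus by~\eqref{eq:pi} and~\eqref{eq:iso}. It vanishes on the main boxes, because for these $j$ a main box of $\Pi_j$ lies in a main box of $\Pi_{j-1}$. For each $i$, the replacement errors thus form a geometric sum bounded by $C\sqrt{\rho/N}$. Telescoping gives
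\begin{equation}\label{eq:red}
[f]\le C(I+1)\sqrt{\rho/N}+\sum_{i<I}[h_i],
\end{equation}
where $h_i:=f\circ c_{n_{i+1}-1}-f\circ c_{n_i}$.

\emph{Step 5: The planar estimate:}
Fix a level-$n_i$ cube $V\subset\Xi$. Put $s:=2^{-mn_i}$ and $M:=2^{m(n_{i+1}-1-n_i)}$. By~\eqref{eq:iso}, the restriction of $h_i$ to $V$ is a function on an $M\times M$ grid. It is bounded by $\sqrt2\,s$ and changes by at most $s/M$ between neighbors.

The Laplacian of the grid graph has a cosine eigenbasis $(\phi_{pq})_{0\le p,q<M}$, orthonormal for the uniform measure, with $|\phi_{pq}|\le2$. Its eigenvalues are
\[
4\sin^2\frac{\pi p}{2M}+4\sin^2\frac{\pi q}{2M}\ge\frac{4(p^2+q^2)}{M^2}.
\]
The coefficients $\hat h_{pq}$ of $h_i$ consequently satisfy
\[
\sum_{p,q}(1+p^2+q^2)\hat h_{pq}^2\le3s^2.
\]
Regard $\phi_{pq}$ as a function on $\Xi$ that vanishes outside $V$. Its empirical mean has variance at most $4\Pb(V)/N$. By Cauchy--Schwarz,
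\begin{align*}
[h_i\one_V]&\le Cs\Bigl(\frac{\Pb(V)}N\sum_{p,q<M}\frac1{1+p^2+q^2}\Bigr)^{1/2}\\
&\le Cs\sqrt{\Pb(V)\,n_{i+1}/N}.
\end{align*}
There are $s^{-2}$ cubes $V$, so $\sum_V\sqrt{\Pb(V)}\le1/s$ and $[h_i]\le C\sqrt{n_{i+1}/N}$. Finally, $\sum_{i<I}\sqrt{n_{i+1}}\le C\sqrt{\log N}$ and $I+1\le C\log\log N$. Substituting in~\eqref{eq:red} proves (i). \hfill$\blacksquare$

\end{document}
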